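# On the Generality of Minisum Algorithms for Solving Universal Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal objective function sorts the costs of a feasible solution and multiplies them by a weight vector $\lambda$. For a few choices of $\lambda$, such as the bottleneck, balanced, $k$-sum and $k$-max objectives, every combinatorial problem is known to reduce to its minisum version. For feasible sets of equal size, we determine all classes of weight vectors with this property.

We define an explicit index $\kappa(\lambda)$. For every fixed real vector $\lambda$ and ground sets of size $m$, we show that $m^{\kappa}$ calls to a minisum oracle suffice and that $\Omega(m^{\lfloor\kappa/10\rfloor})$ calls are necessary, even with randomization. For common bases of two matroids, the number of independence queries needed is at least exponential in $\kappa$. A second index $\sigma(\lambda)$ classifies the universal shortest path problem with paths of equal length. For integer weights of polynomial bit length, and assuming a non-uniform exponential time hypothesis, this problem is polynomial exactly for the classes on which $\sigma$ is bounded. Under the same hypothesis, this criterion also governs randomized algorithms for bipartite matchings with polynomially bounded integer weights and unary costs.

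**Keywords** Combinatorial optimization · Universal objective function · Oracle complexity · Matroid intersection · Shortest paths · Bipartite matchings

**Mathematics Subject Classification** 05B35 · 05C38 · 05C70 · 68Q17 · 90C27

## 1 Introduction

Turner, Ehrgott and Hamacher [21] speak of the "generality of the greedy algorithm" because a method designed for one objective turns out to solve many others. Let $\mathcal F$ be a non-empty family of $r$-element subsets of an $m$-element set $E$. The classical problem on $\mathcal F$ is the *minisum problem*

$$\min_{B\in\mathcal F}\ \sum_{e\in B}w(e). \tag{1}$$

For costs $c:E\to\mathbb R$ and weights $\lambda\in\mathbb R^r$, the *universal combinatorial optimization problem (Univ-COP)* [20] is

$$\min_{B\in\mathcal F}\ f_\lambda(B):=\sum_{i=1}^r\lambda_i\,c_{(i)}(B), \tag{2}$$

where $c_{(i)}(B)$ is the $i$th largest cost in $B$. If $\mathcal F$ consists of the bases of a matroid and the weights have one sign, a single greedy run solves (2) [21, Theorem 1]. For matchings and paths, such results are obtained in [21] under special assumptions on the costs.

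We ask how much of this generality remains without the matroid. For which weights can (2) be solved efficiently whenever (1) can? For which weights can it be solved on paths and matchings with general costs? We proceed as follows.

In Section 2, we define the indices $\kappa(\lambda)$ and $\sigma(\lambda)$ and discuss earlier work. In Section 3, we solve (2) by $m^{\kappa(\lambda)}$ minisum problems.

Section 4 shows that every vector with large $\kappa$ contains one of three obstructions. In Section 5, we deduce that $\kappa(\lambda)$ is the optimal exponent up to a constant factor. Thus, in the oracle model, a class of weight vectors reduces polynomially to the minisum problem if and only if $\kappa$ is bounded on it. For classes closed under deleting entries, the same boundary holds for the common bases of two oracle matroids. These results need no complexity assumption.

In Section 6, we turn to shortest paths and bipartite matchings. More objectives are tractable here, and the boundary is given by $\sigma$. Its lower bound assumes a non-uniform exponential time hypothesis and integer weights of polynomial bit length. For matchings, the classification concerns randomized algorithms, polynomially bounded weights and unary costs. Section 7 contains concluding remarks.

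## 2 Universal Objectives and Their Indices

The *gap* $i\in\{1,\dots,r-1\}$ lies between positions $i$ and $i+1$. It is a *descent* if $\lambda_i>\lambda_{i+1}$ and an *ascent* if $\lambda_i<\lambda_{i+1}$. The number of descents is $d(\lambda)$. Two gaps $i,j$ are *disjoint* if $|i-j|\ge2$. A *block* is a maximal interval of positions on which $\lambda$ is constant.

**Definition 1** A *core* of $\lambda$ is a vector $\lambda'=(\lambda_{a+1},\dots,\lambda_{r-b})$, with $a,b\ge0$ and $a+b<r$, of one of two types.

- *Sum type:* $\lambda'$ is non-increasing. Its *order* is $d(\lambda')$.
- *Max type:* $\lambda'\neq0$, and $\lambda'\ge0$ or $\lambda'\le0$. Its *order* is the number of positions in the shortest interval containing its non-zero entries.

The *minisum index* $\kappa(\lambda)$ is the least value of $a+b+\text{order}$ over all cores of either type.

We have $\kappa(\lambda)<r$, and a best core is found by trying all $a$ and $b$.

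**Definition 2** If the blocks of $\lambda$ have lengths $\ell_1,\dots,\ell_p$, its *path index* is

$$\sigma(\lambda):=d(\lambda)+\sum_{k=1}^p\log_{r+1}(\ell_k+1).$$

Reductions of (2) to (1) have mostly been found one objective at a time. Balanced objectives are treated by Martello et al. [13], minimum deviation by Gupta and Punnen [8], algebraic sums by Minoux [14], $k$-sums by Punnen and Aneja [18], and $k$-max objectives by Gorski and Ruzika [7]. The $k$-sum method extends to non-increasing weights with a fixed number of values; see Puerto et al. [17]. All these objectives have bounded $\kappa$ (Table 1). For general non-negative non-increasing weights, an approximation scheme is available [4, Theorem C.5].

Oracle lower bounds are known for particular nonlinear problems. Lee et al. [12] give one for independence systems, and Hörsch et al. [9] give one for exact matroid intersection. We know of no earlier lower bound that applies to an arbitrary prescribed $\lambda$.

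For shortest paths, Turner and Hamacher [22] prove NP-hardness of two versions of the general problem in which paths may have different lengths. Turner [19] solves the $(k_1,k_2)$-max, $(k_1,k_2)$-balanced and trimmed-mean problems on acyclic digraphs by resource-constrained paths.

**Table 1** Indices of some universal objectives. The named ones are those of [21, Table 1].

| Objective | $\kappa$ | $\sigma$ |
|---|---|---|
| Sum | $0$ | $1$ |
| Bottleneck, algebraic sum, minimum deviation, (anti-)cent-dian, $k$-sum | $\le1$ | $\le3$ |
| $k$-max | $\le1$ | $\le4$ |
| Balanced | $\le2$ | $\le5$ |
| (Anti-)trimmed-mean | unbounded | $\le4$ |
| $(k_1,k_2)$-max, $(k_1,k_2)$-balanced | unbounded | $\le7$ |
| $(0,\dots,0,1,2,\dots,k-1,k,\dots,k)$ with $k=\lfloor\log_2r\rfloor$ | unbounded | $\le3$ |
| $(1,2,\dots,r)$ | unbounded | unbounded |

We also apply $f_\lambda$ to multisets of $r$ numbers, and write $+$ for the union of multisets. For an interval $W$ of positions, $f_W$ is the universal objective with weights $(\lambda_i)_{i\in W}$. The next observation lets us work on several intervals independently.

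**Lemma 1** *Let $W_1,\dots,W_l$ partition the positions into intervals, from left to right. Let $U_k$ be a multiset of $|W_k|$ numbers in $[-\Gamma,\Gamma]$. Raise the entries of $U_k$ by $2\Gamma(l-k+1)$, and let $U$ be the union of the results. Then*

$$f_\lambda(U)=C+\sum_{k=1}^l f_{W_k}(U_k),$$

*where $C$ does not depend on $U_1,\dots,U_l$.*

*Proof* After the shift, every entry of $U_k$ is at least every entry of $U_{k+1}$. So $U_k$ occupies the positions in $W_k$. □

Whenever we prescribe costs on disjoint intervals, we fill each maximal uncovered interval with zeros and then apply these shifts. The filling elements are *fixed*, that is, they belong to every feasible solution.

## 3 The Minisum Algorithm

A *minisum oracle* returns an optimal solution of (1) for a given $w$. By adding large negative or positive numbers to $w$, we can *require* or *forbid* elements. The answer respects these conditions whenever some member of $\mathcal F$ does.

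Fix a linear order $\succ$ on $E$ such that $e\succ e'$ implies $c(e)\ge c(e')$, and a core attaining $\kappa(\lambda)$. For a core of sum type, let $P$ be its set of descents. For a core of max type, let $P=\{u,\dots,v\}$ be the shortest interval containing its non-zero entries. Positions are numbered as in $\lambda$.

**Algorithm 1** For every choice of elements $e_i\in E$, where $i\le a$, $i\in P$ or $i>r-b$, do the following.

1. Require $e_i$ for $i\le a$ and $i>r-b$. Forbid all other elements $e$ with $e\succ e_a$ (if $a>0$) or $e\prec e_{r-b+1}$ (if $b>0$).
2. For a core of sum type, call the oracle with
$$w(e)=\lambda_{r-b}\,c(e)+\sum_{i\in P}(\lambda_i-\lambda_{i+1})\max\{c(e)-c(e_i),0\}.$$
3. For a core of max type, also require $e_u,\dots,e_v$ and forbid all other elements between $e_u$ and $e_v$. Call the oracle to minimize $|\{e\in B:e\succ e_u\}|$ if the core is non-negative, and to maximize it otherwise.

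Among all answers, return one with the least value of $f_\lambda$.

Steps 2 and 3 build on the methods for $k$-sum [16–18] and $k$-max [7] objectives.

**Theorem 1** *Algorithm 1 solves Univ-COP with at most $m^{\kappa(\lambda)}$ oracle calls and polynomially many further operations per call.*

*Proof* Let $B^*=\{e_1\succ\dots\succ e_r\}$ be optimal, and consider the iteration that chooses its elements. On the solutions allowed by Step 1, the first $a$ and last $b$ terms of $f_\lambda$ are constant.

Suppose the core is of sum type. Let $B'$ be $B$ without the required elements, and let $S_k(B')$ be the sum of its $k$ largest costs. The remaining terms of $f_\lambda(B)$ add up to

$$\lambda_{r-b}\,c(B')+\sum_{i\in P}(\lambda_i-\lambda_{i+1})S_{i-a}(B').$$

For every $\tau$, we have $S_k(B')\le k\tau+\sum_{e\in B'}\max\{c(e)-\tau,0\}$, with equality for $\tau=c_{(k)}(B')$. Hence $w(B)$ plus a constant is an upper bound on $f_\lambda(B)$ that is tight at $B^*$. The answer of the oracle is therefore optimal.

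Suppose the core is non-negative and of max type. The answer $B$ has at most $u-1$ elements above $e_u$. For $i\in P$, the element $e_i$ thus has position at most $i$ in $B$, and $c_{(i)}(B)\le c(e_i)$. This gives $f_\lambda(B)\le f_\lambda(B^*)$. For a non-positive core, we get $c_{(i)}(B)\ge c(e_i)$ and the same conclusion. □

## 4 Universal Weights with Large Index

We now identify what prevents $\lambda$ from having a small index.

**Definition 3** Let $h\ge1$ be an integer, and call a gap $i$ *deep* if $h\le i\le r-h$. An *obstruction of size $h$* is one of the following.

- **(O1)** A set of $2h$ pairwise disjoint descents.
- **(O2)** Deep gaps $i,j$ with $|i-j|\ge2h$, $\lambda_i<\lambda_{i+1}$, $\lambda_j\le\lambda_{j+1}$ and $(\lambda_j,\lambda_{j+1})\ne(0,0)$.
- **(O3)** Deep gaps $i,j$, possibly equal, with $\lambda_i\le0<\lambda_{i+1}$ and $\lambda_j<0\le\lambda_{j+1}$.

**Theorem 2** *If $\kappa(\lambda)\ge10h$, then $\lambda$ has an obstruction of size $h$.*

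*Proof* Suppose there is none. Taking every second descent gives disjoint descents, so $d:=d(\lambda)<4h$. It suffices to show that $\kappa(\lambda)\le6h+d$.

This is clear if $r<2h$. If $r\ge2h$ and no deep gap is an ascent, then $(\lambda_h,\dots,\lambda_{r-h+1})$ is a core of sum type, and $\kappa(\lambda)\le2h+d$.

Now let $i$ be a deep ascent. Call a deep gap $j$ *far* if $|j-i|\ge2h$, and call a gap *null* if both adjacent weights are zero. Since (O2) fails, every far gap is a descent or null. So $\lambda$ is non-increasing along the far gaps on each side of $i$. The positions adjacent to far null gaps therefore form an interval $I_1$ to the left of $i$ and an interval $I_2$ to the right. Either may be empty.

At most $2h-2$ gaps are not deep, at most $4h-1$ gaps satisfy $|j-i|<2h$, and $d$ gaps are descents. All others are far and null. Hence at most $6h+d$ positions lie outside $I_1\cup I_2$.

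If both intervals are empty, then $r\le6h+d$ and we are done. If exactly one is non-empty, it is a core of sum type and order $0$, and again we are done.

Otherwise, consider the part of $\lambda$ from the start of $I_1$ to the end of $I_2$. It begins and ends with zero, and all its gaps are deep. If it had entries of both signs, the gap before its first positive entry and the gap after its last negative entry would give (O3). So it is a core of max type whose non-zero entries lie between $I_1$ and $I_2$. Thus $\kappa(\lambda)$ is at most the number of positions outside $I_1\cup I_2$. □

*Example 1* Let $r=4k$ with $k\ge2$. Each of the following objectives has an obstruction (O2) of size $\lfloor k/2\rfloor$.

- The trimmed mean that ignores $k$ costs at each end: take $i=k$, $j=2k$.
- The anti-trimmed mean that counts only these costs: take $i=3k$, $j=k-1$.
- The objectives $c_{(k+1)}+c_{(3k+1)}$ and $c_{(k+1)}-c_{(3k)}$: take $i=k$, $j=3k$.

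An obstruction allows the objective to enforce equations. Descents enforce equality between two choices.

**Definition 4** A *comparator of order $N$* on an interval $W$ consists of

- multisets $X_1,\dots,X_N$ of a common size,
- multisets $Y_1,\dots,Y_N$ of a common size, and
- a multiset $Z$ with $|X_1|+|Y_1|+|Z|=|W|$,

such that, for some $\theta$, the value $f_W(X_a+Y_b+Z)$ equals $\theta$ if $a=b$ and exceeds $\theta$ if $a\neq b$.

**Lemma 2** *If $i<j$ are disjoint descents, then $W=\{i,\dots,j+1\}$ carries a comparator of every order $N$, with $|X_a|=|Y_a|=2$.*

*Proof* Put $(\alpha,\beta)=(\lambda_j+\lambda_{j+1},\,-\lambda_i-\lambda_{i+1})$, or $(\alpha,\beta)=(1,0)$ if that vector is zero. Then

$$\alpha(\lambda_i+\lambda_{i+1})+\beta(\lambda_j+\lambda_{j+1})=0.$$

With $D=N(|\alpha|+|\beta|)$, let $X_a=Y_a=\{D+\alpha a,\,-D+\beta a\}$, and let $Z$ consist of $j-i-2$ zeros. The numbers $D+\alpha a$ and $D+\alpha b$ occupy positions $i,i+1$, and the other two occupy $j,j+1$. We apply the identity

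$$\lambda_i\max\{x,y\}+\lambda_{i+1}\min\{x,y\}=\tfrac12(\lambda_i+\lambda_{i+1})(x+y)+\tfrac12(\lambda_i-\lambda_{i+1})|x-y|$$

at both gaps. The terms in $a+b$ cancel. Hence $f_W(X_a+Y_b+Z)$ is a constant plus

$$\tfrac12\big(|\alpha|(\lambda_i-\lambda_{i+1})+|\beta|(\lambda_j-\lambda_{j+1})\big)\,|a-b|,$$

and the coefficient of $|a-b|$ is positive. □

The other two obstructions enforce an exact count among three consecutive possibilities.

**Lemma 3** *Let $\lambda$ have an obstruction (O2) or (O3) of size $h$. Then there are multisets $R,S$ of a common size $\rho\in\{1,2\}$ and a multiset $Z$ of size $r-2h\rho$ such that*

$$\varphi(t):=f_\lambda\big((h+t)R+(h-t)S+Z\big)$$

*satisfies $\varphi(0)<\min\{\varphi(-1),\varphi(1)\}$. Here $kR$ is the union of $k$ copies of $R$.*

*Proof* Write $\Lambda(x)=\lambda_1+\dots+\lambda_x$.

In case (O2), choose $s\in(\lambda_i,\lambda_{i+1})$ and $s'\in[\lambda_j,\lambda_{j+1}]$ with $s'\ne0$. Choose $\varepsilon\in\{-1,1\}$ with $|s'|s+\varepsilon|s|s'=0$. We apply Lemma 1 to the disjoint intervals $\{i-h+1,\dots,i+h\}$ and $\{j-h+1,\dots,j+h\}$, and let $Z$ consist of the filling entries.

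Each of $R,S$ has one entry in each interval. In the first, $R$ has $|s'|$ and $S$ has $0$. In the second, $R$ has $|s|$ and $S$ has $0$ if $\varepsilon=1$, and these values are interchanged if $\varepsilon=-1$. For $t=\pm1$,

$$\begin{aligned}\varphi(t)-\varphi(0)&=|s'|\big(\Lambda(i+t)-\Lambda(i)\big)+|s|\big(\Lambda(j+\varepsilon t)-\Lambda(j)\big)\\&>\big(|s'|s+\varepsilon|s|s'\big)t=0.\end{aligned}$$

In case (O3), let $u=\min\{i,j\}$ and $v=\max\{i,j\}$. Put $R=\{2\}$ and $S=\{0\}$, and let $Z$ consist of $u-h$ twos, $v-u$ ones and $r-v-h$ zeros. Then $\varphi(t)=\Lambda(i+t)+\Lambda(j+t)$. So $\varphi(1)-\varphi(0)=\lambda_{i+1}+\lambda_{j+1}>0$ and $\varphi(-1)-\varphi(0)=-\lambda_i-\lambda_j>0$. □

## 5 Limits of Minisum Algorithms

In this section, algorithms know $\lambda$ and $c$ and have unlimited computing time. They may be randomized, and must return an optimal solution with probability at least $1/2$. We count oracle calls in the worst case.

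### 5.1 General Families

We hide the optimum among many candidates. The exchange argument that keeps it hidden follows Lee et al. [12, Theorem 7.1].

**Theorem 3** *Let*

- *a vector $\lambda\in\mathbb R^r$ with an obstruction of size $h$ and*
- *an integer $m\ge2r$ be given.*

*Then Univ-COP on $m$ elements needs at least $\frac12(m/(8h))^h-1$ calls to the minisum oracle. In particular, if $\kappa=\kappa(\lambda)\ge10$, it needs at least $\frac12(m/\kappa)^{\lfloor\kappa/10\rfloor}-1$ calls.*

*Proof* We may assume $m>8h$. We construct costs and non-empty families $\mathcal F_0,\mathcal T$ of $r$-sets with the following properties.

1. $|\mathcal T|\ge((m-r)/(4h))^h$, and hence $|\mathcal T|\ge(m/(8h))^h$.
2. $f_\lambda(T)<f_\lambda(B)$ for all $T\in\mathcal T$ and $B\in\mathcal F_0$.
3. For distinct $T,T'\in\mathcal T$, there are $B,B'\in\mathcal F_0$ whose incidence vectors satisfy $\chi_T+\chi_{T'}=\chi_B+\chi_{B'}$.

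*Case (O1).* Pair the $2h$ descents from left to right. Lemma 2 gives $h$ comparators of order $N=1+\lfloor(m-r)/(4h)\rfloor\ge2$ on disjoint intervals. Represent every $X_a$ and every $Y_b$ by two elements of its own, and all other entries by fixed elements. This uses $r+4h(N-1)\le m$ elements.

A solution chooses a pair $(a_k,b_k)$ for each comparator $k$. Let $\mathcal T$ contain the solutions with $a_k=b_k$ for all $k$, and let $\mathcal F_0$ contain the others. Properties 1 and 2 are immediate. If $T,T'$ differ at comparator $k$, exchanging their choices $b_k$ proves property 3.

*Cases (O2) and (O3).* Put $N=h+\lfloor(m-r)/4\rfloor\ge h+1$. Take disjoint sets $R_1,\dots,R_N$ and $S_1,\dots,S_N$ with the cost multisets $R$ and $S$ of Lemma 3, and fixed elements for $Z$. This uses $r+2\rho(N-h)\le m$ elements.

A member of $\mathcal F_0$ takes $h+t$ of the sets $R_a$ and $h-t$ of the sets $S_a$, where $t=\pm1$. A member $T_I$ of $\mathcal T$ takes $R_a$ and $S_a$ for all $a$ in an $h$-set $I$. Then $|\mathcal T|=\binom Nh\ge(N/h)^h$, and Lemma 3 gives property 2. For $I\ne I'$, choose $a\in I\setminus I'$ and $a'\in I'\setminus I$. Moving $R_a$ from $T_I$ to $T_{I'}$ and $S_{a'}$ in the opposite direction proves property 3.

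Say that a query $w$ *exposes* $T\in\mathcal T$ if $w(T)<\min_{B\in\mathcal F_0}w(B)$. By property 3, a query exposes at most one $T$. Fix an oracle for $\mathcal F_0$. For $\mathcal F_0\cup\{T\}$, use the oracle that gives the same answers, except that it returns $T$ when $T$ is exposed.

Consider an algorithm with at most $Q$ calls, and fix its random bits. On $\mathcal F_0$, it exposes or outputs at most $Q+1$ members of $\mathcal T$. For every other $T$, its run on $\mathcal F_0\cup\{T\}$ is identical and misses the unique optimum $T$. Averaging over $T$ and the random bits gives $(Q+1)/|\mathcal T|\ge1/2$. The last claim follows from Theorem 2. □

### 5.2 Common Bases of Two Matroids

The same obstructions apply as soon as a second matroid is added. Hiding a base in a paving matroid is a standard device [5,9,11]. We use the elementary split matroids of Bérczi et al. [2] in the same way.

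**Theorem 4** *Let $\lambda\in\mathbb R^r$ have an obstruction of size $h$. Then minimizing $f_\lambda$ over the common bases of two rank-$r$ matroids needs at least $2^{h-1}-1$ independence queries. This holds even if $m\le2r$ and one matroid is a known partition matroid.*

*Proof* We form $2h$ *slots*, each offering two multisets of size $\rho$.

- In case (O1), take $h$ comparators of order $2$. Each gives the slots $(X_1,X_2)$ and $(Y_1,Y_2)$, so $\rho=2$. A selection of one multiset per slot is *good* if every comparator receives equal indices.
- In the other cases, every slot is $(R,S)$. A selection is *good* if it takes $R$ exactly $h$ times.

There are at least $2^h$ good selections, and any two differ in at least two slots.

Represent the two multisets of slot $v$ by elements $x_{v,1},\dots,x_{v,\rho}$ and $y_{v,1},\dots,y_{v,\rho}$. Together with the fixed elements, this gives $r+2h\rho\le2r$ elements. The fixed elements are coloops of both matroids. Apart from them, $M_1$ is the partition matroid with classes $\{x_{v,l},y_{v,l}\}$ of capacity one. The matroid $M_2$ is the direct sum of the coloops, the classes $\{y_{v,l},x_{v,l+1}\}$ for $l<\rho$, again of capacity one, and a rank-$2h$ matroid on

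$$A_x\cup A_y,\qquad A_x=\{x_{v,1}:1\le v\le2h\},\quad A_y=\{y_{v,\rho}:1\le v\le2h\}.$$

The two-element classes force a common base to take exactly one whole multiset from each slot.

To define the last summand, let $\mathcal H$ contain the traces of the good selections on $A_x\cup A_y$, each with capacity $k_H=2h-1$. In cases (O2) and (O3), add $A_x$ and $A_y$ with capacity $h+1$. A set $I$ is independent if $|I|\le2h$ and $|I\cap H|\le k_H$ for all $H\in\mathcal H$.

Two good traces share at most $2h-2$ elements. In cases (O2) and (O3), a good trace meets each of the disjoint sets $A_x,A_y$ in $h$ elements. Hence

$$|H\cap H'|\le k_H+k_{H'}-2h\qquad\text{for distinct }H,H'\in\mathcal H. \tag{3}$$

Let $I,J$ be independent with $|I|<|J|$. If $I$ exhausted two capacities, then $k_H+k_{H'}\le|I|+|H\cap H'|$ would contradict (3). If it exhausts only that of $H$, then $|J\setminus H|>|I\setminus H|$, and an element of $J\setminus(I\cup H)$ extends $I$. If it exhausts none, any element of $J\setminus I$ does. So we have a matroid, and the same holds for every subfamily of $\mathcal H$.

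In case (O1), the common bases are all selections that are not good. In the other cases, they are the selections taking $R$ exactly $h\pm1$ times. Removing one good trace from $\mathcal H$ makes that trace independent and changes nothing else in the summand. Its selection becomes the unique optimum. Each independence query detects at most one of these removals, so the averaging argument of Theorem 3 applies. □

Altogether, we obtain a characterization.

**Corollary 1** *For a set $\mathcal L$ of real weight vectors, the following are equivalent.*

*(a) $\kappa$ is bounded on $\mathcal L$.*

*(b) Univ-COP with $\lambda\in\mathcal L$ is solvable with a number of minisum calls polynomial in $m$.*

*If $\mathcal L$ is closed under deleting entries, these are also equivalent to the following.*

*(c) For $\lambda\in\mathcal L$, an optimal common base of two matroids can be found with a number of independence queries polynomial in $m$.*

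*Proof* Theorem 1 gives (a)⇒(b), and weighted matroid intersection gives (b)⇒(c). Theorem 3, with $\lambda$ fixed and $m\to\infty$, gives (b)⇒(a).

If $\kappa$ is unbounded, Theorem 2 gives obstructions of every size $h$. Each survives in a subvector with at most $4h$ entries. For (O1), keep the entries adjacent to the descents. Otherwise, keep $h$ entries on each side of both gaps. Theorem 4 then requires $2^{h-1}-1$ queries with $m\le8h$, so (c) fails. □

In particular, all four objectives of Example 1 need exponentially many queries on two matroids. Three of them have non-negative weights, so on one matroid a single greedy run solves them.

## 6 Applications to Universal Shortest Path and Bipartite Matching Problems

As in [21], *Univ-SPP* is problem (2) for the $(s,t)$-paths of a digraph in which all these paths have $r$ edges. *Univ-BMP* is problem (2) for the maximum cardinality matchings of a bipartite graph. The maximization version used in [21] corresponds to replacing $\lambda$ by $-\lambda$.

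### 6.1 Weights with Bounded Path Index

The following algorithms count how often each block is used, in the spirit of the resource constraints in [19].

**Theorem 5** *Let $\sigma=\sigma(\lambda)$.*

*(a) Univ-SPP is solvable with $O((m+1)^{\sigma+2})$ arithmetic operations.*

*(b) For integer data, Univ-BMP is solvable by a randomized algorithm in time polynomial in $(m+1)^\sigma$, $\max_i|\lambda_i|$ and $\max_e|c(e)|$.*

*Proof* Let block $k$ have weight $\mu_k$ and length $\ell_k$. Put $d=d(\lambda)$ and $\Pi=\prod_k(\ell_k+1)=(r+1)^{\sigma-d}$. The descents cut $\lambda$ into non-decreasing *runs*, numbered $0,\dots,d$. We try all of the at most $m^d$ ways to cut the edge list, sorted by $\succ$, into non-empty consecutive parts $E_0,\dots,E_d$.

A *labelling* of a solution $B$ assigns to each edge of $B\cap E_j$ a block of run $j$, and uses block $k$ exactly $\ell_k$ times. An edge $e$ with label $k$ contributes $\mu_kc(e)$ to its value. If $B$ has a labelling, then $B\cap E_j$ occupies exactly the positions of run $j$. By the rearrangement inequality, the value is at least $f_\lambda(B)$. For every $B$, equality holds for some cut and the sorted labelling. It therefore suffices to find a labelled solution of least value for each cut.

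(a) Use states $(v,y)$, where $v$ is a vertex and $y$ counts the labels used so far, with $0\le y_k\le\ell_k$. The state graph is acyclic and has $O(mr\Pi)$ arcs. Compute a shortest path from $(s,0)$ to $(t,\ell)$. It gives an $(s,t)$-walk with $r$ edges, which is a path because $t$ has distance $r$ from $s$.

(b) Replace each edge by one copy for each permitted label. Put $\Pi_k=\prod_{j<k}(\ell_j+1)$, and give the copy of $e$ with label $k$ the length

$$\Pi_k+(r\Pi+1)\,\mu_kc(e).$$

A matching of $r$ edges with label counts $y$ has length $\Pi-1+(r\Pi+1)z$ if and only if its value is $z$ and $\sum_ky_k\Pi_k=\Pi-1$.

The last equation forces $y=\ell$. Indeed, $\ell$ is the mixed-radix representation of $\Pi-1$, and it is obtained from $y$ by carrying. Each carry strictly decreases the digit sum, whereas $y$ and $\ell$ both have digit sum $r$.

Let $V_1,V_2$ be the two sides of the graph. For $j=1,2$, add $|V_j|-r$ new vertices joined to all of $V_j$ by edges of length zero. Matchings of size $r$ then correspond to perfect matchings. A perfect matching of prescribed integer length can be found in randomized time polynomial in the size of the graph and the largest absolute edge length [3,15]. We try all $z$ with $|z|\le r\max_i|\lambda_i|\max_e|c(e)|$. □

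### 6.2 Weights with Unbounded Path Index

From now on, $\lambda$ is integral and $L=\max_i|\lambda_i|$. We first show that increasing blocks also provide comparators.

**Lemma 4** *Let*

- *an interval $W$ consisting of blocks with weights $\mu_1<\dots<\mu_p$ and lengths $\ell_1,\dots,\ell_p$ and*
- *integers $1\le\ell'_k\le\ell_k$ with sum $\nu$ be given.*

*Then $W$ carries a comparator of order at least*

$$\frac{\prod_k(\ell'_k+1)}{(\nu+1)(2\nu^2+1)}$$

*with $|X_a|+|Y_a|=\nu$. Its entries take at most $p$ values, all integers in $[0,6pL^2]$.*

*Proof* For $k<p$, put $s_k=\mu_k+\frac12$, so that $\frac12\le|s_k|\le L$. Put $w_k=\lceil3L^2/|s_k|\rceil$. Then

$$3L\le w_k\le6L^2,\qquad |w_ks_k-3L^2\operatorname{sgn}(s_k)|\le L. \tag{4}$$

Define cost levels by $\gamma_p=0$ and $\gamma_k=\gamma_{k+1}+w_k$. For a multiset $U$ of levels, let $x_k(U)$ be the number of its entries that are at least $\gamma_k$. Let $\Lambda_W(x)$ be the sum of the first $x$ weights in $W$. If $|U|=|W|$, then

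$$f_W(U)=\sum_{k<p}w_k\Lambda_W(x_k(U)).$$

Let $V$ and $V'$ contain $\gamma_k$ with multiplicities $\ell_k$ and $\ell'_k$, respectively. Then $x_k(V)=\ell_1+\dots+\ell_k$. The weights up to this position are at most $s_k-\frac12$, and the later ones are at least $s_k+\frac12$. So, whenever $0\le x_k(V)+t\le|W|$,

$$\Lambda_W(x_k(V)+t)-\Lambda_W(x_k(V))\ge s_kt+\tfrac12|t|. \tag{5}$$

Classify the $\prod_k(\ell'_k+1)$ submultisets $X$ of $V'$ by the two integers $|X|$ and $\sum_{k<p}\operatorname{sgn}(s_k)x_k(X)$. Since $p\le\nu$, there are at most $(\nu+1)(2\nu^2+1)$ classes. Let $X_1,\dots,X_N$ form a largest class, and put $Y_b=V'-X_b$ and $Z=V-V'$.

If $a=b$, then $X_a+Y_b+Z=V$. If $a\ne b$, the integers $t_k=x_k(X_a)-x_k(X_b)$ for $k<p$ are not all zero, and $\sum_{k<p}\operatorname{sgn}(s_k)t_k=0$. By (5) and (4),

$$f_W(X_a+Y_b+Z)-f_W(V)\ge\sum_{k<p}w_k\big(s_kt_k+\tfrac12|t_k|\big)\ge\sum_{k<p}\big(\tfrac12w_k-L\big)|t_k|>0.\qquad\square$$

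**Lemma 5** *Let $q\ge1$, let $r$ be sufficiently large, and let $\sigma(\lambda)\ge34q$. Then there are $q$ comparators of order $\lfloor r^{1/4}\rfloor$ on disjoint intervals. In each, $|X_a|+|Y_a|=O(r^{1/5}\log r)$, the multiset $Z$ has $O(\log r)$ distinct values, and all entries are integers of absolute value $O(rL^2)$.*

*Proof* If $d(\lambda)\ge4q$, there are $2q$ disjoint descents, and the construction of Lemma 2 has the stated properties.

Otherwise there are at most $4q$ runs, and $\prod_k(\ell_k+1)\ge r^{30q}$. Put $\ell'_k=\min\{\ell_k,\lfloor r^{1/5}\rfloor\}$. Then $(\ell'_k+1)^5\ge\ell_k+1$, so $\prod_k(\ell'_k+1)\ge r^{6q}$.

Scan the blocks of each run from left to right. Close an interval as soon as the product of its numbers $\ell'_k+1$ reaches $r$, and then begin a new one. A closed interval has product less than $r^2$ and at most $1+\log_2r$ blocks. The remainder of a run has product less than $r$. With fewer than $q$ closed intervals, the total product would be less than $r^{2q+4q}$. So there are at least $q$ of them.

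On each, $\nu=O(r^{1/5}\log r)$. Lemma 4 gives a comparator of order $\Omega(r^{2/5}/\log^3r)$, which exceeds $r^{1/4}$ for large $r$. □

We use the following non-uniform version of the exponential time hypothesis (ETH). By the sparsification lemma [10], it makes no difference whether $n$ counts clauses or variables.

**Hypothesis H** There is $\delta>0$ such that, for all sufficiently large $n$, no Boolean circuit of size at most $2^{\delta n}$ decides satisfiability of 3-CNF formulas with at most $n$ clauses.

**Theorem 6** *Assume Hypothesis H, and let $\mathcal L$ be a set of integer weight vectors.*

*(a) Suppose the bit length of the vectors in $\mathcal L$ is bounded by a polynomial in $r$. Then Univ-SPP with $\lambda\in\mathcal L$ is solvable in polynomial time if and only if $\sigma$ is bounded on $\mathcal L$. The same holds for series-parallel digraphs.*

*(b) Suppose the entries of the vectors in $\mathcal L$ are bounded in absolute value by a polynomial in $r$. Then Univ-BMP with $\lambda\in\mathcal L$ and integer costs in unary is solvable in randomized polynomial time if and only if $\sigma$ is bounded on $\mathcal L$.*

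*Proof* Sufficiency follows from Theorem 5 and does not use the hypothesis.

Suppose $\sigma$ is unbounded. Fix a constant $g\ge3$ and put $q=\binom g2$. Since $\sigma(\lambda)\le2r$, there are vectors $\lambda\in\mathcal L$ with $\sigma(\lambda)\ge34q$ and arbitrarily large $r$. For such a vector, take the comparators of Lemma 5. Put $N=\lfloor r^{1/4}\rfloor$ and $n=g\lfloor\log_8N\rfloor$. Then

$$r\le(N+1)^4\le2^{12n/g+12}. \tag{6}$$

*Paths.* Split a formula with at most $n$ clauses into $g$ groups of at most $n/g$ clauses. The variables of a group have at most $8^{n/g}\le N$ assignments. We may assume that each group is satisfiable.

To each pair of groups $u<v$, assign one comparator, and number the assignments of their shared variables by distinct elements of $\{1,\dots,N\}$. A satisfying assignment of group $u$ determines an index $a$ for each comparator involving $u$. It contributes $X_a$ if $u$ is the first group of the pair, and $Y_a$ otherwise. The union of these multisets, shifted as in Lemma 1, is an *option* of $u$. All options of $u$ have the same size $\rho_u$. The multisets $X_a,Y_a$ are non-empty because $N\ge2$, so $\rho_u\ge g-1\ge2$.

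For each group, build parallel paths, one per option, whose edge costs are the entries of that option. Connect these $g$ stages in series. Append one path carrying the fixed entries, namely the multisets $Z$ and the filling. The digraph is series-parallel and has at most $Nr$ edges. All its $(s,t)$-paths have $r$ edges, and its costs are integers of magnitude $O(r^2L^2)$.

By Lemma 1, every path has value at least a known number $\theta^*$. Equality holds exactly when every comparator receives equal indices, that is, when the chosen assignments agree on all shared variables. So the optimum is $\theta^*$ if and only if the formula is satisfiable.

*Matchings.* Replace stage $u$ by two vertices joined by internally disjoint paths of length $2\rho_u-1$, one per option. The odd-numbered edges of a path carry the entries of its option. The even-numbered edges all have a cost $z$ chosen below. This component is bipartite. Each of its perfect matchings uses the odd edges of one path and the even edges of all other paths.

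Over all stages, the number $\eta$ of even edges used does not depend on the options chosen, and

$$\eta\le N\sum_u\rho_u=O(r^{9/20}\log r).$$

For large $r$, there are at least $r/2$ fixed entries, and they take $O(\log r)$ values. So some value $z$ occurs at least $\eta$ times. Delete $\eta$ of its occurrences, and represent the other fixed entries by isolated edges. The perfect matchings now have exactly the same cost multisets as the paths above.

*Circuits.* Suppose an algorithm as in (a) or (b) exists. Hard-wire $\lambda$, the comparators and $\theta^*$. For a randomized algorithm, also amplify its success probability and fix random bits that work for all formulas with at most $n$ clauses [1, Chapter 7]. For large $r$, we obtain a circuit of size at most $r^C$, where $C$ does not depend on $g$. Choose $g>24C/\delta$. By (6), the size is at most $2^{\delta n}$ for infinitely many $n$, contradicting Hypothesis H. □

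*Example 2* Let $k=\lfloor\log_2r\rfloor$. For the weights $(0,\dots,0,1,2,\dots,k-1,k,\dots,k)$, Univ-SPP is polynomial although the number of blocks is unbounded. The reversed vectors have $k$ descents, so under Hypothesis H they admit no polynomial algorithm.

With more blocks, the construction gives ordinary NP-hardness.

**Corollary 2** *Let $\varepsilon>0$. Let vectors $\lambda^{(r)}\in\mathbb Z^r$ be computable in time polynomial in $r$ and have at least $r^\varepsilon$ blocks for all large $r$. Then Univ-SPP with these weights is NP-hard on series-parallel digraphs.*

*Proof* Any 37 consecutive blocks contain three descents, two of which are disjoint, or 13 consecutive increasing blocks. In either case we can compute a comparator of order $2$ in polynomial time. In the second case, we use Lemma 4 with all $\ell'_k=1$, noting that $2^{13}>14\cdot339$.

For a formula with $n$ clauses, a polynomially large $r$ thus provides $3n$ comparators on disjoint intervals. Use the path construction above with one group per clause. For each variable, compare its values in successive clauses containing it. Stages that take part in no comparison are omitted. □

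## 7 Conclusions and Further Remarks

We have determined which universal objectives reduce to the minisum problem on every family of equal-sized sets. Apart from boundedly many weights at the two ends, they are non-increasing with boundedly many values, or have one sign and are supported on a bounded interval. The $k$-sum and $k$-max methods, combined with enumeration, therefore account for all such objectives. Under the assumptions of Theorem 6, paths and matchings admit a strictly larger class, described by $\sigma$.

The difficulty in Theorem 3 persists when the minisum algorithm is given explicitly. For a graph on $\{1,\dots,N\}$, add to $\mathcal F_0$ those members of $\mathcal T$ whose indices form an $h$-clique. To solve (1), minimize separately over $\mathcal F_0$ and $\mathcal T$, which needs only sorting. Return the best member of $\mathcal T$ if it is exposed and is a clique, and the best member of $\mathcal F_0$ otherwise. This is correct because at most one member is exposed. Problem (2), however, decides whether the graph has an $h$-clique.

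Three questions are left open. We do not know the exact exponent between $\lfloor\kappa/10\rfloor$ and $\kappa$. For two matroids, our classification covers only classes closed under deleting entries. Finally, the matching algorithm is not polynomial for costs encoded in binary. It uses randomness only to solve bipartite exact matching, for which Du [6] has announced a deterministic algorithm; none of our results depends on that work.
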